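\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}

\newcommand{\R}{{\mathbb R}}
\renewcommand{\L}{\Lambda}
\DeclareMathOperator{\Dom}{Dom}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem*{conditionS}{Condition (S)}
\newtheorem*{basicass}{Basic Assumptions}
\newtheorem*{structass}{Structure Assumption}
\numberwithin{equation}{section}

\begin{document}
\title{A short proof of the avoidance of the Lavrentiev gap for
one-dimensional non autonomous functionals with state constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Keywords.} Lavrentiev gap, Lipschitz approximation,
reparametrization, state constraint, extended valued Lagrangian.

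\begin{abstract}
Let $F(y)=\int_t^T\L(s,y,y')\Psi(s,y)\,ds$ on $W^{1,p}([t,T];\R^n)$, where
$\L$ and $\Psi$ are nonnegative, Borel and possibly extended valued. A theorem
of Mariconda gives conditions under which no Lavrentiev gap occurs at $y$, with
an arbitrary state constraint and one or both end points prescribed. We prove
it by an explicit change of time and dominated convergence. Where the speed of
$y$ exceeds $h$, we lower it to a fixed value rather than to $h$. This removes
all the convex analysis from the argument. It also shows that four hypotheses
of the theorem, radial convexity among them, can be dropped, and that the
energies converge to $F(y)$.
\end{abstract}

\section{Introduction}

Let $I=[t,T]$ and $1\le p<+\infty$. This note concerns the energy
\[
F(y)=\int_t^TL(s,y(s),y'(s))\,ds,\qquad y\in W^{1,p}(I;\R^n),
\]
of a Borel Lagrangian $L$ with values in $[0,+\infty]$. Given $y$ of finite
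energy, one looks for Lipschitz functions $y_h\to y$ that obey the same
constraints as $y$ and cost no more in the limit. If there are none, a
\emph{Lavrentiev gap} occurs at $y$. Mani\`a \cite{Mania} showed that this
happens on $[0,1]$ for $L(s,z,v)=(z^3-s)^2v^6$ and $y(s)=s^{1/3}$, with both
end points fixed.

Two constructions have been used to exclude the gap without regularity in the
state variable. The first is due to Alberti and Serra Cassano \cite{ASC}, and
Mariconda \cite{Mgap} extended it to non autonomous Lagrangians and to two end
points. One replaces $y$ by affine pieces on a small open set, and then runs
through these pieces at a speed not exceeding a fixed $\nu_0$. No convexity is
needed. However, the new curve leaves the image of $y$, so state constraints
are lost.

The second construction, used by Cellina, Ferriero and Marchini \cite{CFM} and
developed by Mariconda \cite{MTrans,M}, only changes time, so it respects
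every state constraint. Where $|y'|>h$ the speed is lowered to $h$, and the
delay is recovered by going faster elsewhere. The cost of travelling at the
large speed $h$ is controlled by convexity. This is how the theorem considered
here, \cite[Theorem 3.2]{M}, is obtained. Its proof consists of a lemma on
radial subgradients, an approximation lemma and eighteen steps, several of
which are taken from \cite{MTrans}. The simplest version of that argument known
to us is by Cerf and Mariconda \cite[Theorem 12]{CM}. It gives the upper
estimate of the energy for scalar, autonomous, $C^1$ Lagrangians that are
convex in the velocity, and it too rests on a convexity lemma.

We combine the fixed speed of the first construction with the pure change of
time of the second. Both ingredients belong to the authors just quoted. What we
add are three observations.
\begin{enumerate}
\item The curve $y$ \emph{itself} can be slowed to speed $\nu_0$ on
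$\{|y'|>h\}$. The time and the energy spent there are at most a constant times
$\int_{\{|y'|>h\}}|y'|$, which tends to $0$. Neither affine pieces nor
subgradients are needed.
\item The delay can be recovered on any non negligible set where a slightly
larger speed has \emph{finite} cost, since a finite measurable function is
bounded on some non negligible subset. No bound on the Lagrangian well inside
its domain is needed.
\item The limit that gives convergence in energy also gives convergence in
$W^{1,p}$, when it is applied to $|v-g(s)|^p$ with $g$ continuous.
\end{enumerate}
The result is Theorem~\ref{thm:main}, which contains \cite[Theorem 3.2]{M}
(see Remark~\ref{rem:compare}). Its whole proof is in \S\,\ref{sect:proof}.

\section{Notation and Basic assumptions}

\subsection{Basic Assumptions}
As in \cite{M}, the Lagrangian is a product $L(s,z,v)=\L(s,z,v)\Psi(s,z)$.
\begin{basicass}
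The functions $\L:I\times\R^n\times\R^n\to[0,+\infty]$ and
$\Psi:I\times\R^n\to[0,+\infty]$ are Borel, and the effective domain
$\Dom(\L):=\{\L<+\infty\}$ equals $I\times D_\L$ for some
$D_\L\subset\R^n\times\R^n$.
\end{basicass}

\subsection{Notation}
We write $B_r$ for the closed ball of $\R^n$ with center $0$ and radius $r$,
and $|A|$ for the Lebesgue measure of $A\subset I$. The derivative of an
absolutely continuous function is set to $0$ where it does not exist, so it is
Borel and finite everywhere. We often omit the argument of $y$ and $y'$.

\subsection{Two variational problems and the Lavrentiev gap}
For $\mathcal S\subset\R^n$ and $X,Y\in\mathcal S$, the problems
($\mathcal P_X^{\mathcal S}$) and ($\mathcal P_{X,Y}^{\mathcal S}$) ask to
minimize $F$ on, respectively,
\begin{align*}
\Gamma_X^{\mathcal S}&:=\{y\in W^{1,p}(I;\R^n):\ y(t)=X,\
y(I)\subset\mathcal S\},\\
\Gamma_{X,Y}^{\mathcal S}&:=\{y\in\Gamma_X^{\mathcal S}:\ y(T)=Y\}.
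\end{align*}
\begin{definition}
Let $\Gamma$ be one of these sets, and let $y\in\Gamma$ have finite energy.
There is \textbf{no Lavrentiev gap} at $y$ if some sequence of Lipschitz
functions $y_h\in\Gamma$ satisfies $y_h\to y$ in $W^{1,p}$ and
$\limsup_hF(y_h)\le F(y)$. There is \textbf{no Lavrentiev phenomenon} if $F$
has the same infimum on $\Gamma$ as on the Lipschitz elements of $\Gamma$.
\end{definition}

\subsection{Condition (S)}
\begin{conditionS}
For each $K\ge0$ there exist $\kappa,\beta\ge0$, $\gamma\in L^1(I)$ and
$\varepsilon_*>0$ such that, for a.e.\ $s\in I$, the inequality
\[
|\L(s_2,z,v)-\L(s_1,z,v)|\le
\big(\kappa\L(s,z,v)+\beta|v|^p+\gamma(s)\big)|s_2-s_1|
\]
holds for all $s_1,s_2\in I\cap[s-\varepsilon_*,s+\varepsilon_*]$ and all
$(z,v)\in D_\L$ with $|z|\le K$.
\end{conditionS}

\subsection{Structure assumption}
Of the two Structure Assumptions of \cite{M} we keep only the first.
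\begin{structass}
If $(z,v)\in D_\L$ and $0<r\le1$, then $(z,rv)\in D_\L$.
\end{structass}

\subsection{Distance-like functions}
A \emph{distance-like function} \cite[Definition 2.6]{M} is a
$[0,+\infty]$-valued function $\dist$ on a symmetric set of pairs of points of
$I\times\R^n\times\R^n$. It must be defined, and equal to $|v-v'|$, on every
pair $((s,z,v),(s,z,v'))$. The distance from a point to a set is the infimum
over the pairs where $\dist$ is defined. We only use the consequence
\begin{equation}\label{eq:dist}
(z,v')\notin D_\L\ \Longrightarrow\
\dist\big((s,z,v),\Dom(\L)^c\big)\le|v-v'|.
\end{equation}

\section{Non-occurrence of the Lavrentiev gap and phenomenon}

From now on the Basic Assumptions, Condition (S) and the Structure Assumption
are in force.

\subsection{Non-occurrence of the Lavrentiev gap}
\begin{theorem}[\textbf{No gap at $y$}]\label{thm:main}
Let $y\in W^{1,p}(I;\R^n)$ satisfy $\L(s,y,y')\in L^1(I)$, and suppose that:
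\begin{description}
\item[\normalfont(${\rm B}_{y,\Psi}$)] $\Psi$ is bounded on $I\times y(I)$;
\item[\normalfont(${\rm C}_{y,\Psi}$)] for each $z\in y(I)$, the map
$\Psi(\cdot,z)$ is continuous;
\item[\normalfont(${\rm B}^w_{y,\L}$)] $\L$ is bounded on
$(I\times y(I)\times B_{\nu_0})\cap\Dom(\L)$ for some $\nu_0>0$.
\end{description}
Then:
\begin{enumerate}
\item If $y\in\Gamma_X^{\mathcal S}$, there is no Lavrentiev gap for
($\mathcal P_X^{\mathcal S}$) at $y$.
\item If $y\in\Gamma_{X,Y}^{\mathcal S}$, there is no Lavrentiev gap for
($\mathcal P_{X,Y}^{\mathcal S}$) at $y$, provided that $\L$ is real valued or
that one of the following two conditions holds.
\begin{description}
\item[\normalfont(${\rm L}_{y,\L}$)] For some distance-like function and every
$r>0$, there is $\rho>0$ such that $\L(s,z,v)\ge r$ whenever
$(s,z,v)\in\Dom(\L)$, $z\in y(I)$ and $\dist((s,z,v),\Dom(\L)^c)\le\rho$.
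\item[\normalfont(${\rm R}_{y,\L}$)] For some $\mu\in\,]0,1[$, the function
$\L(s,y,y'/\mu)$ is finite on a non negligible subset of $I$.
\end{description}
\end{enumerate}
In both cases the approximating sequence can be chosen so that
$y_h(I)\subset y(I)$ and $F(y_h)\to F(y)$.
\end{theorem}

\begin{remark}\label{rem:compare}
In \cite[Theorem 3.2]{M}, Claim 2 is stated for $\L$ real valued or satisfying
(${\rm L}_{y,\L}$), and there are four more hypotheses:
\begin{itemize}
\item the radial convexity (A$_c$) of $\L$ in the velocity;
\item the compatibility Condition (D) on $\dist$;
\item the bound (${\rm B}'_{y,\L}$) on sets that are well inside $\Dom(\L)$;
\item for Claim 2, the positive lower bound (${\rm P}_{y,\Psi}$) on $\Psi$.
\end{itemize}
So that theorem is a special case of Theorem~\ref{thm:main}. Condition (S) is
not repeated in its statement, but it is one of its hypotheses: see Remark 3.5
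and Step \emph{xvi)} in \cite{M}. Without (S), Mani\`a's Lagrangian, with
$\Psi\equiv1$, would be a counterexample.
\end{remark}

\subsection{Non-occurrence of the Lavrentiev phenomenon}
We also recover \cite[Corollary 3.6]{M}, by the same deduction as there. The
infimum of the problem $(\mathcal P)$ under consideration is assumed finite.

\begin{corollary}\label{cor}
Suppose that $\Psi\ge m>0$ and that, for every $K>0$, Hypotheses
(${\rm B}_{y,\Psi}$), (${\rm C}_{y,\Psi}$), (${\rm B}^w_{y,\L}$) hold with
$B_K$ in place of $y(I)$. Then:
\begin{enumerate}
\item There is no Lavrentiev phenomenon for ($\mathcal P_X^{\mathcal S}$).
\item There is none for ($\mathcal P_{X,Y}^{\mathcal S}$) if $\L$ is real
valued, or if (${\rm L}_{y,\L}$) holds with every $B_K$ in place of $y(I)$.
\item Let $\L(s,z,v)\ge\alpha|v|-d$ for a.e.\ $s$ and all $z,v$, where
$\alpha>0$ and $d\ge0$. Then the hypotheses of Claims 1 and 2 are needed for
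only one
\[
K>|X|+\frac{\inf(\mathcal P)+md(T-t)}{m\alpha}.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Since $\int_I\L(s,y,y')\,ds\le F(y)/m$, Theorem~\ref{thm:main} applies along a
minimizing sequence. In Claim 3 an admissible $y$ satisfies
$\|y\|_\infty\le|X|+\|y'\|_1$ and $\alpha\|y'\|_1\le F(y)/m+d(T-t)$, so a
minimizing sequence eventually takes its values in $B_K$.
\end{proof}

\section{Proof of the main result}\label{sect:proof}

\subsection{Change of variables}
We use dominated convergence, the density of continuous functions in $L^p$, and
the following classical formula (see \cite[Chapter 7]{Rudin}). If $\varphi$ is
increasing and absolutely continuous on $[a,b]$ and $u\ge0$ is Borel, then
\begin{equation}\label{eq:subst}
\int_{\varphi(a)}^{\varphi(b)}u(s)\,ds
=\int_a^bu(\varphi(\tau))\,\varphi'(\tau)\,d\tau.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}
We prove the two claims together. Let $M$ be a common bound in
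(${\rm B}_{y,\Psi}$) and (${\rm B}^w_{y,\L}$), and take
$\kappa,\beta,\gamma,\varepsilon_*$ from (S) with $K=\|y\|_\infty$. Since
$\L(s,y,y')$ is integrable, $(y,y')\in D_\L$ a.e.\ and $F(y)<+\infty$.

\medskip\noindent
\emph{i) In Claim 2, Condition} (${\rm R}_{y,\L}$) \emph{always holds.}
This is clear if $\L$ is real valued. Assume (${\rm L}_{y,\L}$), and let $s$ be
such that $(y(s),y'(s))\in D_\L$. Taking $r>\L(s,y(s),y'(s))$, we see that
$(s,y(s),y'(s))$ has positive distance from $\Dom(\L)^c$. By \eqref{eq:dist},
$(y(s),y'(s)/\mu)\in D_\L$ for some rational $\mu\in\,]0,1[$. As the rationals
are countable, one $\mu$ works on a non negligible set.

\medskip\noindent
\emph{ii) The change of time.} For integers $h>\nu_0$ put
\[
S_h:=\{\tau\in I:\ |y'(\tau)|>h\},\qquad
\varepsilon_h:=\int_{S_h}\Big(\frac{|y'|}{\nu_0}-1\Big)\,d\tau.
\]
The sets $S_h$ decrease to $\emptyset$ and $y'\in L^1$, so
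$\varepsilon_h\downarrow0$. We only consider those $h$ for which
$\varepsilon_h\le\min\{1,\varepsilon_*\}$.

For Claim 1 let $\Omega=\Sigma_h=\emptyset$ and $\mu=1/2$. For Claim 2 take
$\mu$ from (${\rm R}_{y,\L}$), and fix $N$ so large that
\[
\Omega:=\{\tau\in I:\ |y'|+\L(\tau,y,y'/\mu)\le N\}
\]
has positive measure. For $h$ large, $\Omega\cap S_h=\emptyset$ and, by
continuity, there is a least $t_h\in I$ such that
\[
\Sigma_h:=\Omega\cap[t,t_h]\quad\text{satisfies}\quad
(1-\mu)|\Sigma_h|=\varepsilon_h.
\]
Since $\varepsilon_h\downarrow0$, the sets $\Sigma_h$ decrease to a negligible
set. In both cases define
\[
w_h:=\begin{cases}|y'|/\nu_0&\text{on }S_h,\\ \mu&\text{on }\Sigma_h,\\
1&\text{elsewhere,}\end{cases}
\qquad\quad\varphi_h(\tau):=t+\int_t^\tau w_h.
\]
As $w_h\ge\mu$, the map $\varphi_h$ is strictly increasing. The positive part
of $w_h-1$ has integral $\varepsilon_h$. Its negative part has integral $0$ in
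Claim 1 and $\varepsilon_h$ in Claim 2. Hence
\[
|\varphi_h(\tau)-\tau|\le\varepsilon_h\ \text{ on }I,\qquad
\varphi_h(T)\ge T,\qquad \varphi_h(T)=T\ \text{ in Claim 2}.
\]
We can therefore define $y_h:=y\circ\varphi_h^{-1}$ on $I$. It satisfies
$y_h(I)\subset y(I)$, $y_h(t)=y(t)$ and, in Claim 2, $y_h(T)=y(T)$. It is
Lipschitz, because integrating $|y'|\le(h/\mu)w_h$ gives
$|y(b)-y(a)|\le(h/\mu)|\varphi_h(b)-\varphi_h(a)|$ for all $a,b\in I$.

Let $I_h:=\varphi_h^{-1}(I)$. At a.e.\ $\tau\in I_h$, the function $y$ is
differentiable and $\varphi_h'=w_h>0$, so that $y_h'(\varphi_h)=y'/w_h$. Thus
\eqref{eq:subst} gives, for every Borel $f\ge0$,
\begin{equation}\label{eq:cv}
\int_If(s,y_h,y_h')\,ds
=\int_{I_h}f\Big(\varphi_h,y,\frac{y'}{w_h}\Big)\,w_h\,d\tau.
\end{equation}
We extend the last integrand by $0$ to $I$. Since $\varphi_h(\tau)\to\tau$ and
the sets $S_h\cup\Sigma_h$ decrease to a negligible set,
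\begin{equation}\label{eq:ev}
\text{a.e.\ }\tau\in I\text{ satisfies }\tau\in I_h\text{ and }w_h(\tau)=1
\text{ for all large }h.
\end{equation}

\medskip\noindent
\emph{iii) Convergence in energy.} Take $f=L$ in \eqref{eq:cv}. By (S), for
a.e.\ $\tau\in I_h$ and all $v$ with $(y(\tau),v)\in D_\L$,
\begin{equation}\label{eq:S}
|\L(\varphi_h,y,v)-\L(\tau,y,v)|\le
\varepsilon_h\big(\kappa\L(\tau,y,v)+\beta|v|^p+|\gamma(\tau)|\big).
\end{equation}
By \eqref{eq:ev}, \eqref{eq:S} and (${\rm C}_{y,\Psi}$), the integrand on the
right of \eqref{eq:cv} tends a.e.\ to $L(\tau,y,y')$. To dominate it, let
\[
G(\tau,v):=(1+\kappa)\L(\tau,y(\tau),v)+\beta|v|^p+|\gamma(\tau)|.
\]
Almost everywhere on $I_h$ we have $\Psi(\varphi_h,y)\le M$ and
\begin{equation}\label{eq:dom}
\L\Big(\varphi_h,y,\frac{y'}{w_h}\Big)\,w_h\le
\begin{cases}
M|y'|/\nu_0&\text{on }S_h,\\
G(\tau,y'/\mu)&\text{on }\Sigma_h\subset\Omega,\\
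G(\tau,y')&\text{elsewhere.}
\end{cases}
\end{equation}
Indeed, on $S_h$ the vector $y'/w_h$ has norm $\nu_0$ and $(y,y'/w_h)\in D_\L$
by the Structure Assumption, so (${\rm B}^w_{y,\L}$) applies. The other two
lines follow from \eqref{eq:S}. The three majorants do not depend on $h$. The
first and the third are integrable on $I$, and the second is integrable on
$\Omega$ by the definition of $\Omega$. Dominated convergence gives
$F(y_h)\to F(y)$.

\medskip\noindent
\emph{iv) Convergence in norm.} Take $f(s,z,v)=|v-g(s)|^p$ in \eqref{eq:cv},
with $g:I\to\R^n$ continuous. By \eqref{eq:ev}, the integrand on the right
tends a.e.\ to $|y'-g|^p$. It is at most $(\nu_0+\|g\|_\infty)^p|y'|/\nu_0$ on
$S_h$, and at most $(|y'|/\mu+\|g\|_\infty)^p$ elsewhere. Dominated convergence
gives $\|y_h'-g\|_p\to\|y'-g\|_p$, whence
\[
\limsup_h\|y_h'-y'\|_p\le2\|y'-g\|_p.
\]
The right-hand side can be made arbitrarily small, so $y_h'\to y'$ in $L^p$.
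Since $y_h(t)=y(t)$, it follows that $y_h\to y$ in $W^{1,p}$. \qed

\section{Examples}

In both examples $I=[0,1]$, $n=p=1$ and $\Psi\equiv1$. The first shows that,
without convexity, the choice of the lower speed is decisive.

\begin{example}[Speed $\nu_0$ versus speed $h$]
Let $\L(z,v)=(2zv-1)^2v^4$ and $y(s)=\sqrt s$, so that $F(y)=0$. On
$S_h=\,]0,1/(4h^2)[$ the curve goes from $0$ to $1/(2h)$. Covering this segment
at constant speed $c$ costs
\[
\int_0^{1/(2h)}(2zc-1)^2c^3\,dz.
\]
For $c=h$, the choice made in \cite{M,CM}, this equals $h^2/6$ and diverges.
For $c=\nu_0=1$ it is at most $1/(2h)$. With the latter choice, Step \emph{ii)}
for Claim 1 gives $\varepsilon_h=\frac1{2h}-\frac1{4h^2}$ and
\[
y_h(s)=\begin{cases}s&\text{if }0\le s\le1/(2h),\\
\sqrt{s-\varepsilon_h}&\text{if }1/(2h)\le s\le1,\end{cases}
\qquad F(y_h)\le\frac1{2h}.
\]
\end{example}

\begin{example}[Alberti's example]
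Let $\L(z,v)=0$ if $0\le z<1$ and $v\le\frac1{2(1-z)}$, and let $\L=+\infty$
otherwise. The curve $y(s)=1-\sqrt{1-s}$ has zero energy, and Claim 1 applies
to it. It always moves at the largest allowed speed, so (${\rm R}_{y,\L}$)
fails. It is shown in \cite[Example 5.1]{M} that every Lipschitz function with
the end points of $y$ has infinite energy. So the additional hypothesis of
Claim 2 cannot be omitted.
\end{example}

\section{Further developments and questions}

\begin{remark}
Condition (${\rm R}_{y,\L}$) is necessary for a change of time that keeps both
end points. Suppose that $\Psi>0$, and let $\varphi$ be an absolutely
continuous bijection of $I$, other than the identity, with $\varphi'>0$ a.e.\
and $F(y\circ\varphi^{-1})<+\infty$. Changing variables as in \eqref{eq:cv}, we
get $(y,y'/\varphi')\in D_\L$ a.e. Since $\varphi'$ has mean $1$ and is not
a.e.\ equal to $1$, there is $\mu\in\,]0,1[$ such that $\varphi'\le\mu$ on a
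non negligible set. By the Structure Assumption $(y,y'/\mu)\in D_\L$ a.e.\ on
that set, which is (${\rm R}_{y,\L}$). When (${\rm R}_{y,\L}$) fails, one may
still ask whether curves that are not reparametrizations of $y$ avoid the gap.
We do not address this question.
\end{remark}

\begin{remark}
In the proof of Theorem~\ref{thm:main}, Hypothesis (${\rm B}^w_{y,\L}$) and the
Structure Assumption enter only in the first line of \eqref{eq:dom}. Both can
thus be replaced by the existence of $\nu_0,h_0>0$ and $k\in L^1(I)$ such that,
for a.e.\ $\tau$ with $|y'(\tau)|>h_0$,
\[
\L\Big(s,y(\tau),\nu_0\frac{y'(\tau)}{|y'(\tau)|}\Big)\,|y'(\tau)|\le k(\tau)
\qquad\text{for all }s\in I.
\]
Some hypothesis is needed here: Cerf and Mariconda \cite{CMPisa} found a real
valued autonomous Lagrangian for which the phenomenon occurs with only one end
point prescribed.
\end{remark}

\end{document}
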